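# Scale In, Scale Out or Reserve: The Optimal Cost of Serverless Training for Sparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-as-a-Service (FaaS) bills a training job for the memory it holds at each moment, whereas a reserved cluster is billed for its full size throughout. We determine what this difference is worth for one-pass training of sparse models, in which a noisy label depends arbitrarily on a bounded number of hidden, uniformly distributed binary features. For every such model and every memory schedule, we find the least loss that any algorithm can reach, up to a constant factor and a polylogarithmic dilation of the schedule. The result is unconditional and yields formulas for the optimal pay-per-use and reserved costs. It also gives the price of restricting an auto-tuner. If the optimal pay-per-use cost is $W$, a reserved cluster or a pool that only grows may have to pay nearly $W^2$, the largest gap possible. A pool that only shrinks never needs more than $\widetilde O(W^{3/2})$, and one release of memory suffices. The exponent $3/2$ is optimal, even when any fixed number of growing and shrinking phases is allowed.

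**Keywords:** Serverless computing, Function-as-a-Service, Machine Learning, Cumulative memory

## 1. Introduction

Several systems now train machine learning (ML) models on FaaS platforms [1–4]. Their economics are delicate. In the MLLess study of Gimeno Sarroca and Sánchez-Artigas [1], a serverless worker costs about 2.4 times as much per hour as its equivalent in a virtual machine. MLLess is nevertheless cheaper on sparse models that converge quickly. One reason is its *scale-in* auto-tuner, which starts with a large pool and releases workers after the "knee" of the loss curve.

Such experiments compare particular implementations. They cannot exclude a better algorithm on a smaller reserved cluster, or tell whether a pool should also be able to grow. This motivates the question studied here:

> *If the best possible training algorithm is used on every platform, how much can pay-per-use billing save, and which kind of scaling is needed to obtain the savings?*

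For processors alone the savings are limited. By Brent's principle [5], a fixed pool can simulate a known elastic computation with constant overhead in time and cost. Memory, the resource by which functions are priced, admits no such simulation. We therefore characterize what can be learned under an arbitrary memory schedule (Theorem 1) and derive the costs from it (Theorems 2 and 3).

**Main insights.** The analysis leads to three conclusions.

1. *The optimal loss under a changing allocation has an explicit description.* Features are discovered one interaction at a time, and each discovery makes some later ones cheaper. The order in which memory is supplied matters, as does the time for which it is held without interruption.
2. *Pay-per-use can be almost quadratically cheaper than reservation.* A polynomial gain requires a strong interaction that introduces several features together.
3. *Scaling in has a better worst case than scaling out, but is not always enough.* Their cost exponents are exactly $3/2$ and $2$. No fixed number of alternations improves on $3/2$.

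**Roadmap.** §2 defines the cost model. §3 states the characterization, and §4 describes a learner that attains it. §5 compares billing policies. §6 reviews earlier work, and §7 closes the paper. The proofs are in the appendices.

## 2. What Does a Training Job Pay For?

A *schedule* is a sequence $\mathbf S=(S_1,\dots,S_T)$ of positive integers. Its *cost* is $\sum_tS_t$, the analogue of GB-seconds.

At step $t$, a *learner* receives a fresh example. It computes a state $m_t\in\{0,1\}^{S_t}$ as an arbitrary function of $t$, the example, the previous state and a free random seed. Its output is a function of $m_T$ and the seed. The state includes everything retained in workers or shared storage. Communication is free, so the lower bounds cover all synchronization schemes and update filters.

A reserved cluster has a constant schedule. A *scale-in* schedule is non-increasing, and a *scale-out* schedule is non-decreasing.

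**Limitations.** Examples are read once, at a rate independent of the pool size. This describes a live stream or a job limited by its data path. Arithmetic and scratch space within a step are not billed. Also, "sparse" will mean that few features are relevant, whereas the workloads in [1] have sparse inputs and gradients. The results are asymptotic and do not model the speedups measured there.

## 3. Training under an Arbitrary Schedule

### 3.1. Sparse Models

Fix an integer $r\ge1$ and a margin $\delta\in(0,1)$. All constants may depend on them.

The features are divided into $r$ *fields*. Field $v$ has $d_v\ge2$ features $x_{v,1},\dots,x_{v,d_v}$, and $d=\sum_vd_v$. One unknown feature $\pi_v$ in each field is relevant. The input $x$ is uniform on $\{\pm1\}^d$, and the label $y\in\{\pm1\}$ satisfies

$$
\mathbb E[y\mid x]=q_\pi(x)=\sum_{e\subseteq[r]}\rho_e\,\chi_{\pi,e}(x),\qquad \chi_{\pi,e}(x)=\prod_{v\in e}x_{v,\pi_v},\qquad |q_\pi|\le1-\delta .
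$$

Every function of the relevant features has such an expansion. In particular, this covers logistic models with bounded weights on crosses of those features.

A *term* is a nonempty $e$ with $\rho_e\ne0$. Its *time scale* is $n_e=\rho_e^{-2}$. We assume that each field belongs to some term. The sizes $d_v$ and coefficients $\rho_e$ form the *template*, which the learner may know.

The *error* of a predictor $\hat q$ is $\mathbb E_x(\hat q-q_\pi)^2$. When $|\hat q|\le1-\delta$, this is within a constant factor of the excess cross-entropy. A learner that knows $\pi$ on $A\subseteq[r]$ can output $q_A=\sum_{e\subseteq A}\rho_e\chi_{\pi,e}$, whose error is

$$R(A)=\sum_{e\not\subseteq A}\rho_e^2 .$$

### 3.2. The Optimal Loss

Suppose that $\pi$ is known on $A$. A term $e\not\subseteq A$ then has $D_{e,A}=\prod_{v\in e\setminus A}d_v$ possible locations. Define

$$
u_{e,A}(S)=\min\Big\{1,\ \frac{S}{D_{e,A}}+\prod_{v\in e\setminus A}\min\Big(1,\frac{S}{n_ed_v}\Big)\Big\}. \tag{1}
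$$

Roughly, this is the fraction of locations that $S$ bits can screen in $n_e$ steps. The first summand comes from keeping counters, and the second from storing columns of raw data.

Let $\Lambda=C_0\ln(dT)$, $\alpha=\Lambda^{-C_1}$ and $\kappa=r\lceil\Lambda^{C_2}\rceil$, where $C_0,C_1,C_2$ are sufficiently large constants, chosen in this order.

**Affordable terms.** A term $e\not\subseteq A$ is *affordable from $A$* on an interval of steps $J$ if $J$ contains disjoint intervals $I_1,I_2,\dots$, called *windows*, such that

$$
|I_i|\ge\alpha n_e\ \text{ for all } i,\qquad \sum_i\frac{|I_i|}{n_e}\,u_{e,A}\Big(\min_{t\in I_i}S_t\Big)\ge\alpha . \tag{2}
$$

**Plans.** A *plan* is a possibly empty sequence of terms $e_1,\dots,e_j$ with $e_i\not\subseteq A_{i-1}$, where $A_i=e_1\cup\dots\cup e_i$ and $A_0=\emptyset$. It is *complete* if $A_j=[r]$. It *fits* $\mathbf S$ if there are times $1=t_0\le t_1\le\dots\le t_j\le T$ such that each $e_i$ is affordable from $A_{i-1}$ on $[t_{i-1},t_i]$. Put

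$$\mathcal E(\mathbf S)=\min\{R(A_j):\ e_1,\dots,e_j\text{ fits }\mathbf S\}.$$

The *dilation* of $\mathbf S$ replaces each step $t$ by $\kappa$ steps with allocation $\kappa S_t$.

**Theorem 1.** *For every template and every schedule $\mathbf S$:*

*(a) If $\pi$ is uniformly random, every learner with schedule $\mathbf S$ has error at least $2^{-r-1}\mathcal E(\mathbf S)$ with probability at least $2/5$.*

*(b) On the dilation of $\mathbf S$, the learner of §4 has error at most $\mathcal E(\mathbf S)$ with probability at least $9/10$, for every $\pi$.*

Applied to the prefixes of a schedule, the theorem describes the whole optimal loss curve. The proof is in Appendix A.

## 4. The Learner

The learner runs $O(\Lambda^2)$ *searches* side by side. A search is indexed by sets $B\subsetneq e\subseteq[r]$ and by powers of two $n\le2T/\alpha$ and $s\le d^r$. It starts when $\pi$ becomes known on $B$.

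**Tests.** A *candidate* $\sigma$ selects one feature from each field of $e\setminus B$, and $\chi_\sigma$ denotes their product. The search tests each candidate once, by averaging $y\chi_{\pi,B}\chi_\sigma$ over $p=\lceil\Lambda^2n\rceil$ consecutive examples. If the average has magnitude at least $n^{-1/2}/2$, the features in $\sigma$ are recorded as relevant.

**Batches.** Tests are grouped into batches that share their $p$ examples. The search uses whichever of two methods needs fewer batches:

- It keeps one counter for each of $s$ candidates.
- If $s\ge n$, it splits each field of $e\setminus B$ into blocks of at most $\lceil s/n\rceil$ features. It stores the signs $y\chi_{\pi,B}$ and the columns of one block per field, and tests all candidates formed from those blocks.

Either method uses $O(\Lambda^2s)$ bits. An idle, unfinished search starts its next batch as soon as the undilated allocation is at least $s$ throughout the next $p$ dilated steps.

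**Output.** The learner returns $q_A$, where $A$ is the set of recorded fields. This is the only place where it uses the coefficients.

## 5. Cost-Efficiency

A learner *trains* a template if it outputs $q_\pi$ with probability at least $2/3$ for every $\pi$. Let $W$ be the least cost of a schedule on which this is possible. Define $W_{\rm res}$, $W_{\rm in}$ and $W_{\rm out}$ in the same way for constant, scale-in and scale-out schedules. Define $W_b$ for concatenations of at most $b$ monotone schedules. Tildes hide factors polylogarithmic in $d$ and $\max_en_e$. Appendix B contains the proofs of the two theorems below.

### 5.1. Pay-per-Use vs. Reservation

For the $i$-th term of a plan, write $n_i=n_{e_i}$, $D_i=D_{e_i,A_{i-1}}$, $u_i=u_{e_i,A_{i-1}}$ and

$$H_i=\min\Big\{D_i,\ n_i\max_{v\in e_i\setminus A_{i-1}}d_v\Big\}.$$

**Theorem 2.** *For every template, with minima over complete plans,*

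$$
W=\widetilde\Theta\Big(\min_{\rm plans}\sum_in_iH_i\Big),\qquad
W_{\rm res}=\widetilde\Theta\Big(\min_{S\ge1}\ \min_{\rm plans}\sum_i\frac{S\,n_i}{u_i(S)}\Big).
$$

Taking $S=1$ gives $W_{\rm res}=\widetilde O(\sum_in_iD_i)$ for any complete plan. Reservation is therefore nearly optimal whenever an optimal plan has $H_i=D_i$ throughout. This equality holds for terms that add only one field, and for sufficiently weak terms.

**Main insight.** *A polynomial saving requires an interaction that involves several undiscovered features and can be detected from few examples.*

### 5.2. Scale-in vs. Scale-out

**Theorem 3.** *For every template,*

$$W_{\rm out}\le W_{\rm res}\le W^2,\qquad W_{\rm in}=\widetilde O(W^{3/2}).$$

*The last bound is attained by a schedule that changes its allocation at most once. Conversely, fix $\eta>0$ and $b\ge1$.*

*(a) For some fixed $r$, there are templates with $W\to\infty$, $W_{\rm in}=\widetilde O(W)$ and $W_{\rm out}\ge W^{2-\eta}$.*

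*(b) For some fixed $r$, there are templates with $W\to\infty$ and $W_{\rm in}\ge W_b\ge W^{3/2-\eta}$.*

**Auto-tuners.** The bounds for monotone schedules also cover learners that choose each allocation from their current state, as MLLess does. Suppose such a learner pays at most $Z$ on every run. It spends at most $2Z/2^j$ steps with an allocation in $(2^{j-1},2^j]$.

Simulate it on the fixed monotone schedule that holds $2^j+O(\log(dZ))$ bits for $\lceil2Z/2^j\rceil+1$ steps, for each $0\le j\le\lceil\log_2Z\rceil$. The extra bits store its clock and its final guess of $\pi$. The simulator discards examples while waiting for the next required level. When scaling in, it executes the first step of that level before waiting. The total cost is $\widetilde O(Z)$.

**Main insight.** *One release of memory lowers the worst-case exponent from $2$ to $3/2$. Any further improvement requires the number of scaling phases to grow with the model.*

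## 6. Related Work

**Serverless ML.** Cirrus [2], Siren [3], LambdaML [4] and MLLess [1] evaluate the cost of specific training systems. Siren and MLLess resize the pool during a job. The convergence theorem in [1] concerns its significance filter and does not address resizing.

**Cumulative memory.** Alwen and Serbinenko [6] introduced the sum of memory over time as a complexity measure. Beame and Kornerup [7] related it to serverless billing. They showed that the standard time–space lower bounds for branching programs extend to cumulative memory, and so give no separation of the kind known in pebbling and random-oracle models. We borrow their idea of cutting time at steps of low memory. Our separations concern learning from a stream, a different model.

**Memory-bounded learning.** Shamir [8] and Steinhardt and Duchi [9] proved memory–sample tradeoffs for sparse estimation. The closest work is by Dagan and Shamir [10]. They obtained the tight tradeoff for one planted correlation of polynomially small strength, allowing several passes, which we do not. They also describe both counting and storing samples, the two methods behind Eq. (1). Other lower bounds treat parities and their sparse or noisy variants [11–14], sparse classifiers [15] and planted structures [16].

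These results are stated for a fixed memory size. A fixed-size tradeoff cannot distinguish a schedule from its reversal, which is what Theorem 3 requires. We know of no earlier characterization for time-varying memory. Our truncation of likelihood ratios is inspired by Raz [11]. The subsampling in Lemma 1 is Maurey's empirical method, as used for restricted isometries [17, 18].

**Sequential feature learning.** The least value of $\max_i|e_i\setminus A_{i-1}|$ over complete plans is the *leap* of Abbe, Boix-Adserà and Misiakiewicz [19], who used it to describe the plateaus of SGD. It also governs statistical-query complexity [20]. Plans are a quantitative version of their orderings. For equal fields and fixed coefficients, Theorem 1 shows that with $S\le d$ bits, the optimal sample size over all one-pass algorithms is $\widetilde\Theta((d/S)^{\rm leap})$.

## 7. Conclusion and Future Work

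We have characterized one-pass training of sparse models under every memory schedule. The characterization shows when pay-per-use billing gives polynomial savings, and it fixes the worst-case exponents for reservation, scale-out and scale-in.

Three extensions remain open: billing arithmetic together with memory, allowing several epochs, and treating correlated features or matrix factorization. Our constants also grow with $r$, so models with many relevant features need a finer analysis.

## Appendix A. Loss Analysis

We use two standard inequalities.

- *Hypercontractivity* [21, Theorem 9.21]. A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$.
- *Hoeffding's inequality* [22]. A sum of $j$ variables in $[-1,1]$ exceeds its mean by $z$ or more with probability at most $\exp(-z^2/(2j))$. This holds for independent variables, for samples without replacement, and for martingale differences.

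### A.1. Proof of Theorem 1(b)

The searches together use $O(\Lambda^4S_t)\le\kappa S_t$ bits. Each test uses examples that arrive after its batch is chosen. Its average therefore deviates from its mean by $n^{-1/2}/2$ or more with probability at most $2\exp(-\Lambda^2/8)$. There are $O(\Lambda^2d^r)$ tests, so with probability at least $9/10$ none deviates. Assume this from now on.

A candidate containing an irrelevant feature has mean zero, so only relevant features are recorded. The correct candidate has mean $\rho_e$, and its test succeeds if $n\ge n_e$.

Take a fitting plan that attains $\mathcal E(\mathbf S)$. Divide the $\kappa$ copies of each step into $r$ equal slots. Assign to $e_i$ the range from slot $i$ of step $t_{i-1}$ through slot $i$ of step $t_i$. These ranges are disjoint and ordered. We show by induction that $\pi$ is known on $A_i$ at the end of the $i$-th range.

Write $e=e_i$, $A=A_{i-1}$ and $u=u_{e,A}$. Round the minimum allocation of each window in (2) down to a power of two not exceeding $d^r$. This changes $u$ by at most a constant factor. There are $O(\Lambda)$ rounded values, so the windows with some common value $s$ have total length $\Omega\big(\alpha n_e/(\Lambda u(s))\big)$.

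Consider the search with this $s$, with $B=e\cap A$, and with $n\in[n_e,2n_e)$. By induction it has started when the range begins. Counters need $\lceil D_{e,A}/s\rceil$ batches. If $s\ge n$, columns need at most $\prod_{v\in e\setminus A}\lceil nd_v/s\rceil$ batches. If $s<n$, the product in (1) is $O(s/D_{e,A})$. In both cases the search needs $O(1/u(s))$ batches.

Each selected window $I$ supplies at least $\kappa|I|/r\ge4p$ consecutive steps of the range. Unless the search finishes, it completes at least $\kappa|I|/(2rp)$ batches there. The total is $\Omega\big(\kappa\alpha/(\Lambda^3u(s))\big)$, which suffices for large $C_2$.

The final recorded set thus contains $A_j$, and the error is at most $R(A_j)=\mathcal E(\mathbf S)$. ∎

### A.2. A State Supports Few Candidates

We first bound the number of candidates for which an $S$-bit state can hold noticeable evidence.

Take $k\le r$ fields, with $D=\prod_vd_v$ candidates $\sigma$. At each of $\tau\le T$ steps, side information $\omega_t$ is drawn. Then the features $x_t$ of these fields are drawn uniformly, independently of everything drawn so far. Let $w_t(\sigma)\in[-1,1]$ be functions of $\omega_{\le t}$ and $x_{<t}$. For $n\ge1$, put

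$$N(\sigma)=n^{-1/2}\sum_{t=1}^{\tau}w_t(\sigma)\chi_\sigma(x_t).$$

Let $u$ be given by (1) for these fields and this $n$, and let $\beta=\Lambda^{-2}$.

**Lemma 1.** *Let $m$ be a function of all these variables with at most $2^S$ values, where $S\ge1$. Let $\Gamma(m)=\{\sigma:\mathbb E[N(\sigma)\mid m]>\beta\}$. Then, for a constant $C$ depending only on $r$,*

$$
\frac{\mathbb E|\Gamma(m)|}{D}\le
\begin{cases}\exp(-\Lambda)&\text{if }\tau\le n/\Lambda^6,\\[2pt] \Lambda^{C}\,(\tau/n)\,u(S)&\text{otherwise.}\end{cases}
$$

**Proof.** In the first case, $|N(\sigma)|\le T$, and the inequalities of Jensen and Hoeffding give

$$\tfrac\beta2\Pr[\sigma\in\Gamma(m)]\le\mathbb E\big(N(\sigma)-\tfrac\beta2\big)_+\le T\exp(-\Lambda^2/8).$$

This proves the claim. The second case takes three steps.

*Step 1: a uniform bound on sums of squares.* For a nonempty family $G$ of candidates, let $\psi_t(G)=\sum_{\sigma\in G}w_t(\sigma)\chi_\sigma(x_t)$. Given $\omega_{\le t}$ and $x_{<t}$, this is a polynomial of degree $k$ with $L^2$ norm at most $\sqrt{|G|}$. Put $\theta=3\Lambda^{k/2}$. By hypercontractivity with exponent $\Lambda$, the conditional probability that $|\psi_t(G)|>\theta\sqrt{|G|}$ is at most $\exp(-\Lambda)$.

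Let $\mathcal G$ be the event that, for every nonempty $G$, this happens at fewer than $|G|$ steps. A union bound over families and sets of steps gives

$$\Pr[\mathcal G^c]\le\sum_{g\ge1}\big(D\tau\exp(-\Lambda)\big)^g\le2D\tau\exp(-\Lambda).$$

Fix an outcome in $\mathcal G$, a family $G$ of size $g$, and $1\le j\le g$. Apply Hoeffding's inequality to a random $j$-element subset $G'\subseteq G$. Since $2\tau\exp(-\theta^2/2)<1$, some $G'$ satisfies

$$|\psi_t(G')-(j/g)\psi_t(G)|\le\theta\sqrt j\quad\text{for all }t.$$

Whenever $|\psi_t(G)|>2\theta g/\sqrt j$, we then have $|\psi_t(G')|>\theta\sqrt j$. This occurs at fewer than $j$ steps. Hence the $j$-th largest value of $|\psi_t(G)|$ is at most $2\theta g/\sqrt j$, and all values after the $g$-th are at most $2\theta\sqrt g$. Since $1+\ln g\le\Lambda$, on $\mathcal G$ we obtain

$$\sum_t\psi_t(G)^2\le4\theta^2\Lambda\big(|G|^2+\tau|G|\big)\quad\text{for every }G. \tag{3}$$

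*Step 2: concentration for a fixed family.* Let $\Phi(z)=\prod_v\min(d_v,z)$ for $z\ge0$. It maps $[1,\max_vd_v]$ increasingly onto $[1,D]$. Denote the inverse by $\nu$. On this interval $\Phi(z)/z$ is non-decreasing, so $K/\nu(K)$ is non-decreasing in $K$.

Fix a family $\Gamma$ of size $K\ge1$. Any subfamily of size $K'\ge1$ uses at least $\nu(K')$ features from some field. One of them occurs in at most $K'/\nu(K')\le K/\nu(K)$ of its candidates. Repeatedly select such a feature $f$ and remove the family $G_f$ of remaining candidates that contain it. This partitions $\Gamma$ into families of size at most $K/\nu(K)$.

At each step, reveal $\omega_t$, then the unselected features, and then the selected features in reverse order of selection. Every candidate in $G_f$ has $f$ as its last revealed feature. Thus each summand of

$$F_\Gamma:=\sum_{\sigma\in\Gamma}N(\sigma)=n^{-1/2}\sum_t\sum_f\psi_t(G_f)$$

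is a fresh uniform sign times a quantity already revealed. Let $V_\Gamma=n^{-1}\sum_{t,f}\psi_t(G_f)^2$. The inequality $\cosh z\le\exp(z^2/2)$ gives $\mathbb E\exp(\lambda F_\Gamma-\lambda^2V_\Gamma/2)\le1$ for every $\lambda$. On $\mathcal G$, Eq. (3) gives

$$V_\Gamma\le V(K):=\frac{4\theta^2\Lambda}{n}\Big(\frac{K^2}{\nu(K)}+\tau K\Big).$$

By Markov's inequality with the best $\lambda$,

$$\Pr\Big[\mathcal G\text{ and }F_\Gamma>\sqrt{2V(K)(S+\Lambda)}\Big]\le\exp(-S-\Lambda).$$

*Step 3: the family selected by the state.* There are at most $2^S$ families $\Gamma(m)$. Write $K=|\Gamma(m)|$ and $z_0=256\,\theta^2\Lambda^2S/(n\beta^2)$. Take a union bound and use $S+\Lambda\le2\Lambda S$. Outside an event of probability $3D\tau\exp(-\Lambda)$, whenever $K\ge1$,

$$F_{\Gamma(m)}\le\frac{\beta K}{4}\Big(\sqrt{z_0/\nu(K)}+\sqrt{z_0\tau/K}\Big).$$

Let $\mathcal L$ be the event $K>\max\{\Phi(z_0),z_0\tau\}$. On $\mathcal L$, the right-hand side is at most $\beta K/2$. Since $\mathcal L$ is determined by $m$, the definition of $\Gamma(m)$ gives $\mathbb E[F_{\Gamma(m)}1_{\mathcal L}]\ge\beta\,\mathbb E[K1_{\mathcal L}]$. As $F_{\Gamma(m)}\le D\tau$ always,

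$$\mathbb E[K1_{\mathcal L}]\le6D^2\tau^2\exp(-\Lambda)/\beta\le1 .$$

Therefore $\mathbb EK\le\min\{D,\ 1+z_0\tau+\Phi(z_0)\}$. Now use $\Phi(\lambda z)\le\lambda^k\Phi(z)$ for $\lambda\ge1$, together with $\tau/n>\Lambda^{-6}$. The bound becomes

$$\mathbb EK\le\Lambda^C(\tau/n)\min\{D,S+\Phi(S/n)\}=\Lambda^C(\tau/n)\,D\,u(S).\qquad∎$$

### A.3. Intervals with No Affordable Term

Let $P_\pi$ be the law of an example, and let $Q_A$ be the law obtained by replacing $q_\pi$ with $q_A$. Since $q_A$ is a conditional expectation of $q_\pi$, we have $|q_A|\le1-\delta$. The law $Q_A$ depends on $\pi$ only through $A$. Under it, the fields outside $A$ are uniform and independent of the rest of the example.

**Lemma 2.** *Suppose that no term is affordable from $A$ on an interval $J_0$. Fix a deterministic learner, its state before $J_0$, and $\pi$ on $A$. Consider the laws of its state after $J_0$ under $P_\pi$ and under $Q_A$. Their total variation distance, averaged over $\pi$ outside $A$, is at most $1/(10r)$.*

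**Proof.** Expectations over examples are under $Q=Q_A$. The likelihood ratio of one example $z=(x,y)$ is

$$L_\pi(z)=1+\sum_{e\not\subseteq A}\frac{\rho_e\,y\,\chi_{\pi,e}(x)}{1+y\,q_A(x)}\le\frac2\delta . \tag{4}$$

*A tree of intervals.* Starting from $J_0$, recursively split each interval $J=(a,c]$ of length $\tau\ge2$ into $J^-=(a,b]$ and $J^+=(b,c]$. Choose $b$ to minimize $S_b$ over

$$I(J)=\{b\in\mathbb Z:\ a+\tau/4\le b\le c-\tau/4\}.$$

Then $|I(J)|\ge|J|/3$, and the tree has height $h\le4\ln T$. Put $\gamma=1/\Lambda$. For large $C_0$, we have $(1+\gamma)^{h+1}\le1+1/(20r)$.

Call a node *clipped* if it is a leaf or ends before $J_0$ does. Left children are clipped, and so are all descendants of clipped nodes.

*Clipped likelihood ratios.* For each $\pi$, define functions of the boundary states of $J=(a,c]$ by

$$
U_J=\begin{cases}\mathbb E[L_\pi(z_c)\mid m_a,m_c]&\text{for a leaf},\\ \mathbb E[M_{J^-}M_{J^+}\mid m_a,m_c]&\text{otherwise},\end{cases}
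\qquad
M_J=\begin{cases}\min(U_J,1+\gamma)&\text{if $J$ is clipped},\\ U_J&\text{otherwise}.\end{cases}
$$

Induction, summing over the middle state $m_b$, gives

$$Q(m_c\mid m_a)\,M_J\le P_\pi(m_c\mid m_a). \tag{5}$$

In particular, $\Delta_J:=1-\mathbb E[M_J\mid m_a]\ge0$. Let $\varepsilon_J=\mathbb E[U_J-M_J]$, which vanishes at unclipped nodes. By the Markov property of the states,

$$\mathbb E\Delta_J=\varepsilon_J+\mathbb E\Delta_{J^-}+\mathbb E[M_{J^-}\Delta_{J^+}]\le\varepsilon_J+\mathbb E\Delta_{J^-}+(1+\gamma)\mathbb E\Delta_{J^+}.$$

At a leaf, $\mathbb E\Delta_J=\varepsilon_J$. Hence $\Delta_{J_0}\le2\sum_J\varepsilon_J$. Also $M_{J_0}\le(1+\gamma)^{h+1}$. For any set $X$ of final states, (5) gives $P_\pi(X)\ge1-\Delta_{J_0}-(1+\gamma)^{h+1}Q(X^c)$. The total variation distance is therefore at most

$$\frac1{20r}+2\sum_J\varepsilon_J. \tag{6}$$

*Linearization.* Define $N_J=L_\pi(z_c)-1$ at leaves and $N_J=N_{J^-}+M_{J^-}N_{J^+}$ elsewhere. We claim that

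$$U_J-1\le\mathbb E[N_J\mid m_a,m_c]. \tag{7}$$

This is an equality at leaves. At other nodes, write

$$M_{J^-}M_{J^+}-1=(M_{J^-}-1)+M_{J^-}(M_{J^+}-1)$$

and apply $0\le M\le U$ and the induction hypothesis to both children. Given $(m_a,m_b,m_c)$, the examples of each child have the same law as when conditioned only on that child's boundary states. Averaging over $m_b$ proves (7).

Unrolling the definition gives $N_J=\sum_{t\in J}\lambda_t(\pi)(L_\pi(z_t)-1)$. Here $\lambda_t(\pi)\in[0,2]$ is determined by $\pi$, $m_a$ and the examples of $J$ before step $t$. By (4), $N_J=(2/\delta)\sum_{e}N_{J,e}$ over the terms $e\not\subseteq A$, where

$$
N_{J,e}=n_e^{-1/2}\sum_{t\in J}w_t\,\chi_{\pi,e\setminus A}(x_t),\qquad
w_t=\frac{\delta\,\lambda_t(\pi)\,\mathrm{sign}(\rho_e)\,y_t\,\chi_{\pi,e\cap A}(x_t)}{2\,(1+y_tq_A(x_t))}\in[-1,1].
$$

If $U_J>1+\gamma$, then (7) yields a term with $\mathbb E[N_{J,e}\mid m_a,m_c]>\delta\gamma2^{-r-1}\ge\beta$.

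For each term $e\not\subseteq A$, fix $m_a$ and all coordinates of $\pi$ outside $e\setminus A$. Apply Lemma 1 with $m=m_c$, with $\sigma$ the restriction of $\pi$ to $e\setminus A$, and with $\omega_t$ consisting of the label and the other fields. Since $U_J\le4/\delta$ at clipped nodes, averaging over what was fixed gives

$$
\mathbb E_\pi\varepsilon_J\le\frac4\delta\sum_{e}\Big(\exp(-\Lambda)+1_{\{|J|>n_e/\Lambda^6\}}\,\Lambda^C\frac{|J|}{n_e}\,u_{e,A}(S_c)\Big). \tag{8}
$$

*Charging nodes to windows.* Fix $e$, and consider the clipped nodes with $|J|>n_e/\Lambda^6$. Charge each leaf to its own one-step window.

The right endpoint $c$ of any other such node is the split point of an ancestor $J'$. Charge the node to $I(J')$. This window has minimum allocation $S_c$ and length at least $|J|/3$, and it is charged at most $h$ times.

All charged windows have length at least $\alpha n_e$. The leaf windows are disjoint, as are the windows $I(J')$ at any one depth. Since $e$ is not affordable, each of these families has a sum below $\alpha$ in (2). Over the nodes considered, it follows that

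$$\sum_J\frac{|J|}{n_e}u_{e,A}(S_c)\le(3h^2+1)\alpha .$$

There are at most $2T$ nodes and $2^r$ terms. For large $C_0$ and $C_1$, Eq. (8) therefore gives $\mathbb E_\pi\sum_J\varepsilon_J\le1/(40r)$. Substituting in (6) proves the lemma. ∎

### A.4. Proof of Theorem 1(a)

Build a plan greedily, starting from $t_0=1$. Let $t_i$ be the first $t\in[t_{i-1},T]$ for which some term is affordable from $A_{i-1}$ on $[t_{i-1},t]$, and let $e_i$ be such a term. Stop when there is none, say after $j$ terms. This plan fits $\mathbf S$, so $R(A_j)\ge\mathcal E(\mathbf S)$. If $A_j=[r]$, there is nothing to prove.

Otherwise, partition time into the *phases*

$$[t_0,t_1),\ \dots,\ [t_{j-1},t_j),\ [t_j,T].$$

There are at most $r$ phases, and some may be empty. No term is affordable from $A_{i-1}$ on phase $i$.

In an *ideal run*, the examples of phase $i$ are drawn from $Q_{A_{i-1}}$. Replace real phases by ideal ones, from first to last. When phase $i$ is replaced, the earlier phases are already ideal. The seed, the starting state and $\pi$ on $A_{i-1}$ are then jointly independent of the rest of $\pi$. Conditioning on them, Lemma 2 applies. The later phases apply the same transition kernel on both sides for each $\pi$, so they cannot increase the distance. Hence the real and ideal laws of $(\pi,\text{seed},m_T)$ are within total variation distance $1/10$.

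Choose a term $e\not\subseteq A_j$ with $\rho_e^2\ge2^{-r}R(A_j)$, and a field $v\in e\setminus A_j$. In the ideal run, $\pi_v$ is uniform given the output and the other coordinates of $\pi$. By orthogonality, changing $\pi_v$ moves $q_\pi$ by at least $\sqrt2|\rho_e|$ in $L^2$. The error is thus below $\rho_e^2/2$ for at most one of the $d_v\ge2$ values of $\pi_v$.

In the real run, the error is therefore at least $\rho_e^2/2\ge2^{-r-1}\mathcal E(\mathbf S)$ with probability at least $1/2-1/10$. ∎

## Appendix B. Cost Analysis

By Theorem 1(a), a complete plan fits every schedule that trains the template. Conversely, if a complete plan fits a schedule, its dilation trains the template. Dilation preserves constancy, monotone pieces and the number of allocation changes. All schedules that matter below have length polynomial in $d$ and $\max_en_e$, so $1/\alpha$ and $\kappa$ are polylogarithmic.

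### B.1. Proof of Theorem 2

Eq. (1) gives $u_i(S)\le2S/H_i$. By (2), a schedule of cost $Z$ that a plan fits satisfies

$$Z\ge\alpha\,n_iH_i/2\quad\text{for every }i. \tag{9}$$

A plan has at most $r$ terms, so this proves the lower bound on $W$. For the upper bound, note that $u_i(H_i)=1$, and allocate $\lceil H_i\rceil$ bits for $\lceil n_i\rceil$ steps to each term in turn.

For a constant allocation $S$, Eq. (2) forces $T\ge\alpha n_i/u_i(S)$ for every $i$. Conversely, the plan fits in $\sum_i\lceil n_i/u_i(S)\rceil$ steps. ∎

### B.2. Proof of Theorem 3

**Upper bounds.** A schedule of cost $W$ has at most $W$ steps and never exceeds $W$ bits. Hence $W_{\rm out}\le W_{\rm res}\le W^2$.

For scale-in, take a complete plan with $w:=\max_in_iH_i=\widetilde O(W)$. Every field $v$ introduced by $e_i$ satisfies

$$d_v\le H_i\le w/n_i. \tag{10}$$

Call $e_i$ *fast* if $n_i\le\sqrt w$, and *slow* otherwise. Form a new plan from the fast terms in non-decreasing order of $n_i$, followed by the slow terms in their original order. Skip any term that adds no field.

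Suppose that a field $v$ of a fast term $e_i$ is still unknown at its turn. The term $e_j$ that originally introduced $v$ has not been placed earlier, so $n_j\ge n_i$. By (10), $n_id_v\le w$. The product in (1) thus equals $1$ at $S=w$, and $\lceil\sqrt w\rceil$ steps with $\lceil w\rceil$ bits make $e_i$ affordable.

A slow term has $n_i^2>w$, so $H_i=D_i$ and $n_iD_i\le w$. All its original predecessors have been placed before it, so it has at most $D_i$ candidates. It is affordable in $\lceil w\rceil$ steps with one bit.

The new plan therefore fits a schedule with $\lceil w\rceil$ bits for $r\lceil\sqrt w\rceil$ steps, followed by one bit for $r\lceil w\rceil$ steps. Its cost is $O(w^{3/2})$.

**Proof of (a).** Fix $k\ge2$ and let $N\to\infty$. Take $k$ fields of size $N$ and one of size $2$. The term $e$ consists of the $k$ large fields, with $\rho_e=1/4$. The term $e'$ consists of all fields, with $\rho_{e'}=N^{-1/2}$.

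The plan $(e,e')$ fits a schedule with $16N$ bits for $16$ steps and then $2$ bits for $N$ steps. Every complete plan uses $e'$. Hence $W$ and $W_{\rm in}$ are both $\widetilde\Theta(N)$.

Consider a non-decreasing schedule of cost $Z$ that trains this template. If the plan $(e')$ fits, then (9) gives $Z\ge\alpha N^3/2$. Otherwise $(e,e')$ fits. Put $S=S_{t_1}$. The term $e'$ requires a window of length at least $\alpha N$ starting no earlier than $t_1$, so $Z\ge\alpha NS$. Since $u_{e,\emptyset}(s)\le2(s/N)^k$ for $s\ge1$, and $n_e=16$, affordability of $e$ gives

$$\alpha\le\sum_{t\le t_1}(S_t/N)^k\le\frac{ZS^{k-1}}{N^k}\le\frac{Z^k}{\alpha^{k-1}N^{2k-1}} .$$

In both cases $Z\ge\alpha N^{2-1/k}$. Choose $k>1/\eta$.

**Proof of (b).** Fix $\ell\ge2$, put $k=6\ell$, and let the integer $M$ tend to infinity. The template has $b\ell$ *rounds*. Round $j$ has groups $V_{j,0},\dots,V_{j,\ell-1}$, where $V_{j,i}$ consists of $k$ fields of size $M^{\ell-i}$. Set $V_{0,\ell-1}=\emptyset$. There are two kinds of terms:

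- For $i\le\ell-2$ and $v\in V_{j,i}$, the *key* $\{v\}\cup V_{j-1,\ell-1}$ has time scale $M^{\ell+i}$.
- The *burst* of round $j$ consists of all fields of that round and has time scale $M^\ell$.

For large $M$, the absolute coefficients sum to less than $1/2$. Process the rounds in order, keys first. Each key then has $nH=M^{2\ell}$, and each burst has $nH\le M^{2\ell+1}$. Thus $W=\widetilde O(M^{2\ell+1})$. Also $W\to\infty$, since every time scale is at least $M^\ell$.

Suppose that a complete plan fits a schedule of cost $Z\le M^{3\ell-3}$ with at most $b$ monotone pieces. Here $\alpha M\to\infty$, so by (9) no term of the plan has $nH\ge M^{3\ell}$.

*The order is forced.* The group $V_{j-1,\ell-1}$ occurs only in burst $j-1$ and in the keys of round $j$, and always as a whole. For $j\ge2$, a key of round $j$ used while this group is unknown would have

$$nH\ge M^{\ell+i}\min\{M^k,\ M^{\ell+i}M^{\ell-i}\}\ge M^{3\ell}.$$

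Thus the plan contains every burst, and any key of round $j\ge2$ that it uses follows burst $j-1$. A burst used with its entire round unknown would also have $nH\ge M^{3\ell}$.

We may therefore define $i_j\in\{0,\dots,\ell-2\}$ as the largest index for which some field of $V_{j,i_j}$ is known before burst $j$. That field was introduced by its key. Put $h_j=M^{2\ell-i_j-2}$.

*Each burst needs a high allocation.* At burst $j$, all $k$ fields of $V_{j,i_j+1}$ are unknown. For $S\le h_j$, Eq. (1) gives

$$u(S)\le M^{2\ell-k}+M^{-k}\le2M^{-4\ell}.$$

If the allocation never exceeded $h_j$ in the interval of this burst, the sum in (2) would be at most $2TM^{-4\ell}\le2M^{-\ell}<\alpha$. That interval therefore contains a step $p_j$ with $S_{p_j}>h_j$.

*A low allocation precedes it.* The key that introduced the known field of $V_{j,i_j}$ has a window of length at least $\alpha M^{\ell+i_j}$. Holding $h_j$ bits throughout it would cost at least $\alpha M^{3\ell-2}>Z$. The window therefore contains a step $a_j$ with $S_{a_j}<h_j$. By the order of the plan,

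$$a_1<p_1\le a_2<p_2\le\cdots,\qquad S_{a_j}<h_j<S_{p_j}.$$

*Counting.* A non-increasing piece contains no pair $(a_j,p_j)$. If a non-decreasing piece contains pairs $j<j'$, then $h_j<S_{p_j}\le S_{a_{j'}}<h_{j'}$. The thresholds take at most $\ell-1$ values, so such a piece contains at most $\ell-1$ pairs. Each boundary between pieces separates at most one pair. The number of pairs is thus at most $b(\ell-1)+(b-1)<b\ell$, a contradiction.

Hence $W_b>M^{3\ell-3}$. Choosing $\ell$ with $(3\ell-3)/(2\ell+1)>3/2-\eta$ completes the proof. ∎
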